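# LIMITS OF MEMORY BASED ERROR COMPENSATION WITH BOUNDED LATTICE QUANTIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rounding quantizer with finitely many levels can overload, which places it outside the standard theory of error compensation. We study the consequences for gradient descent with one worker and exact gradients. On strongly convex quadratics, Hessian-aided compensation keeps its residual error bound with any number of levels. On a nearly quadratic function of three variables, it diverges from distant initial points for every finite number of levels and every step-size below $2/L$. We then consider classical compensation with step-size $1/L$ on $L$-smooth strongly convex functions of $d$ variables with condition number $\kappa\ge6$. Here, order $\sqrt d$ levels are necessary and sufficient to keep all trajectories bounded. Discounting the memory does not restore the accuracy gain. With a fixed number of levels and $d$ at least a large multiple of $\kappa^4$, no scalar discount improves the worst-case residual bound of uncompensated descent by more than a constant factor.

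***Index Terms*—** Error compensation, quantizer overload, lower bounds, gradient descent, incremental gradient methods.

## 1. INTRODUCTION

Error compensation stores what a gradient compressor discards and adds it to later gradients. It was brought to distributed training to make messages of one or two bits per coordinate usable [1, 2]. Khirirat, Magnússon and Johansson [3] quantified its benefit for compressors whose error never exceeds $\epsilon$. On a $\mu$-strongly convex quadratic, gradient descent with step-size $\gamma$ has residual error at most $\epsilon/\mu$ without compensation. The bound drops to $\gamma\epsilon$ when the memory is weighted using the Hessian. That paper also suggests two extensions: to quantizers with a bounded lattice, and to general strongly convex functions. We ask how much of the gain survives when both are made.

Later guarantees do not answer this question. The Hessian-aided scheme was extended to strongly convex functions in [4]. For classical compensation, [5, 6] give bounds that correspond to a residual $O(\sqrt\kappa\,\gamma\epsilon)$ for averaged iterates. These results need a uniformly bounded compression error. Another line of work treats contractive compressors [7, 8], for which tight rates and regions of non-convergence are known [9]. A quantizer with a fixed finite range belongs to neither class. Finite ranges have been handled by scheduling the range to prevent overload [10], or by assuming bounded gradients [4, 11].

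We make no such assumption. We show that Hessian-aided compensation can diverge however large the lattice is. For classical compensation with $\gamma\le1/L$ and $\kappa\ge6$, we determine up to an absolute constant how many levels global boundedness requires. Far below this threshold, no scalar discount of the memory, in the spirit of [12], avoids a residual of order $\kappa\gamma\epsilon$. All counterexamples use the actual rounding map, without noise or adversarial errors.

Some ingredients are borrowed. Our stability proof adapts the energy functions of second-order sigma-delta modulation [13] and the position–momentum cross term of Hamiltonian descent [14]. The bias of signs under skewed inputs is known from [8], and Section 4 follows the pattern of an example in [15].

### 1.1. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for the coordinate vectors, and $\mathbf 1$ for the all-ones vector. The class $\mathcal F$ consists of the $C^\infty$ functions $f:\mathbb R^d\to\mathbb R$ with $\mu I\preceq\nabla^2f\preceq LI$, where $\mu>0$. The minimizer is $x^\star$, and $\kappa=L/\mu$. The symbols $c,C,c_0,c_1,\dots$ denote positive absolute constants.

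## 2. COMPRESSION

**Definition 1.** *Let $\Delta>0$ and $T\in\{\frac12,1,\frac32,\dots\}$. The* bounded lattice quantizer *$Q$ rounds each coordinate to the nearest of the $2T+1$ levels*
$$-T\Delta,\ (-T+1)\Delta,\ \dots,\ T\Delta,$$
*with ties rounded up. We set $\epsilon=\Delta\sqrt d/2$.*

Integer $T$ gives a bounded lattice as in [3], and $T=\frac12$ gives the one-bit sign quantizer. In each coordinate,
$$|z_i-[Q(z)]_i|\le\max\{\Delta/2,\ |z_i|-T\Delta\}.\tag{1}$$
Thus $\|z-Q(z)\|\le\epsilon$ when $\|z\|_\infty\le(T+\frac12)\Delta$. Outside this cube the quantizer *overloads*. The theorems of [3] require the error bound for all $z$, so our examples do not contradict them.

## 3. COMPRESSED GD

Error-compensated compressed gradient descent (EC-CGD) starts from $x_0$ and $m_0=0$, and iterates
$$z_k=\nabla f(x_k)+B_km_k,\quad q_k=Q(z_k),\quad x_{k+1}=x_k-\gamma q_k,\quad m_{k+1}=z_k-q_k.\tag{2}$$
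The Hessian-aided scheme of [3, 4] uses $B_k=I-\gamma\nabla^2f(x_k)$. Classical compensation uses $B_k=I$, and $B_k=0$ means no compensation.

We first record two cases in which overload is harmless.

**Proposition 1.** *(a) If $f\in\mathcal F$ is quadratic and $0<\gamma<2/L$, the Hessian-aided scheme satisfies $\limsup_k\|x_k-x^\star\|\le\gamma\epsilon$ for every $T$.*

*(b) If $f\in\mathcal F$, $0<\gamma\le1/L$ and $T$ is an integer, the uncompensated scheme satisfies $\limsup_k\|x_k-x^\star\|\le\epsilon/\mu$.*

Part (a) can fail under an arbitrarily small relative variation of the Hessian.

**Theorem 1.** *For every $\alpha\in(0,1)$ there are a positive definite $A\in\mathbb R^{3\times3}$ and a real-analytic $f$ with Lipschitz Hessian and*
$$(1-\alpha)A\preceq\nabla^2f\preceq(1+\alpha)A$$
*such that the following holds with $L=\sup\|\nabla^2f\|$. For every $T$, $\Delta$ and $\gamma\in(0,2/L)$, the Hessian-aided scheme started at $x_0=t\mathbf 1$ has $\|x_k\|\to\infty$ for all sufficiently large $t$.*

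Under heavy overload, the scheme follows the signs of the Newton direction, and these can point uphill. The matrix $A$ in the example is ill-conditioned when $\alpha$ is small.

We next take $B_k=\beta I$ with $\beta\in[0,1]$. Define the worst-case residual and the *load* by
$$R_\beta=\sup_{f\in\mathcal F,\ x_0}\ \limsup_{k\to\infty}\|x_k-x^\star\|,\qquad \nu=\frac{\gamma L\sqrt d}{T}.$$
Our main result shows that the load decides stability.

**Theorem 2.** *Let $0<\gamma\le1/L$ and $\beta=1$.*

*(a) If $\nu\le1/4$, then $R_1\le13\sqrt\kappa\,\gamma\epsilon$.*

*(b) If $\nu\ge C$ and $\kappa\ge6$, there are $f\in\mathcal F$ and $x_0$ for which $\{x_k\}$ is unbounded.*

Part (a) allows arbitrarily heavy initial overload. For $\kappa\ge6$ and $\gamma=1/L$, classical compensation therefore needs $\frac12\log_2d+O(1)$ bits per coordinate, whatever the resolution $\Delta$. With a fixed number of bits, the largest safe step-size in $(0,1/L]$ has order $1/(L\sqrt d)$. Comparing with Proposition 1(b), memory can destabilize a method that is stable without it.

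A natural remedy is to take $\beta<1$. The next theorem limits what this can achieve.

**Theorem 3.** *Let $0<\gamma\le1/L$, $\kappa\ge6$ and $\nu\ge C$. Then, for every $\beta\in[0,1]$,*
$$R_\beta\ge c\,\min\{\kappa,\sqrt\nu\}\,\gamma\epsilon.$$

Here $\beta$ may be tuned to $d,\mu,L,\gamma,T$ and $\Delta$. For $\gamma=1/L$, $\kappa\ge6$ and integer $T$, our results give
$$T\ge4\sqrt d\ \Longrightarrow\ R_1\le\frac{13}{\sqrt\kappa}\,\frac\epsilon\mu,\qquad\quad T\le\frac{\sqrt d}{C\kappa^2}\ \Longrightarrow\ c\,\frac\epsilon\mu\le\inf_{\beta\in[0,1]}R_\beta\le R_0\le\frac\epsilon\mu.$$
In the second regime, discarding the memory is optimal within this family, up to a constant factor.

Theorems 2(b) and 3 rest on one construction. Many coordinates chatter between neighbouring lattice points without overloading. Their sign patterns are of order $\gamma\epsilon$ apart, so they can store the state of a finite automaton. A smooth function can read this state and apply a force of order $\gamma L\epsilon$ to the other coordinates. An overloaded coordinate oscillates with friction of order $T\Delta$, and the force wins when $\nu$ is large.

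## 4. COMPRESSED IGM

The error-compensated incremental gradient method (EC-CIGM) of [3] applies (2) cyclically to the components $f_i$ of $f$, with matrices $B_i$. It resets the memory at the start of each cycle. With a bounded lattice, it can fail even on quadratics that share a minimizer.

**Proposition 2.** *For $i=1,2,3$, let $f_i(x)=\frac12x^TA_ix$ on $\mathbb R^3$, where $A_i=20^i(I+a_ia_i^T)$ and $a_i=5e_i-\mathbf 1$. For every $T$, $\Delta$, $\gamma>0$ and all $B_i$ with $\|B_i\|\le1$, EC-CIGM diverges from $t\mathbf 1$ for all sufficiently large $t$.*

This covers $B_i=I-\gamma A_i$ with $\gamma<2/\max_i\|A_i\|$. For that choice the reset is responsible. Without it, the proof of Proposition 1(a) gives residual at most $\gamma\epsilon$ on the same example.

## 5. PROOFS

Replacing $f(x)$ by $f(\gamma\Delta x)/(\gamma\Delta^2)$ reduces (2) to $\gamma=\Delta=1$ and replaces $(\mu,L)$ by $(\gamma\mu,\gamma L)$. We use this normalization for Proposition 1(b) and from Section 5.3 on. It gives $L\le1$, $\epsilon=\sqrt d/2$ and $\nu=L\sqrt d/T$.

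### 5.1. Propositions 1 and 2

*Proposition 1(a).* As in [3, 4], the points $\tilde x_k=x_k-\gamma m_k$ follow exact gradient descent, and $z_k=m_k+\nabla f(\tilde x_k)$. Hence $\tilde x_k\to x^\star$, and eventually $\|\nabla f(\tilde x_k)\|_\infty\le T\Delta/2$. From then on, (1) gives
$$\|m_{k+1}\|_\infty\le\max\{\Delta/2,\ \|m_k\|_\infty-T\Delta/2\}.$$
So $\|m_k\|\le\epsilon$ for all large $k$.

*Proposition 1(b).* With $g=\nabla f(x)$ and $q=Q(g)$, we have $f(x)-f(x-q)\ge\sum_i(g_iq_i-q_i^2/2)$. Each term is nonnegative, and it is positive if $|g_i|>\frac12$. The iterates thus lie in the intersection of $x_0+\mathbb Z^d$ with a sublevel set, which is finite. Hence $f(x_k)$ is eventually constant, and then $\|\nabla f(x_k)\|\le\epsilon$.

*Proposition 2.* We have $A_i\mathbf 1=20^i(10e_i-\mathbf 1)$, with norm below $10\cdot20^i$. In a cycle that starts at $t\mathbf 1$, all iterates are $t\mathbf 1+O(1)$ as $t\to\infty$. The memory entering step $i$ has norm at most
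$$10t\sum_{j<i}20^j+O(1)\le\tfrac{10}{19}20^it+O(1).$$
For large $t$, step $i$ therefore outputs $T\Delta(2e_i-\mathbf 1)$. The three outputs sum to $-T\Delta\mathbf 1$, so the next cycle starts at $(t+\gamma T\Delta)\mathbf 1$. ∎

### 5.2. Theorem 1

*The function.* Let $a>0$ be small, $\theta(y)=\frac12\log(1+\|y\|^2)$, and
$$\varphi(y)=\tfrac12\|y\|^2+a\,y_1y_2\sin\theta-a\,y_2y_3\cos\theta-\tfrac{a^2}4\,y_1y_3\sin2\theta.$$
Since $\|\nabla^j\theta\|=O((1+\|y\|)^{-j})$ for $j=1,2,3$, we have $\nabla^2\varphi=I+O(a)$ and $\|\nabla^3\varphi\|=O(a/(1+\|y\|))$ uniformly.

On the first axis, $\nabla\varphi(te_1)=t\,(1,\,a\sin\theta,\,-\frac{a^2}4\sin2\theta)^T$. Let $H=\nabla^2\varphi(te_1)$. Differentiating in $t$ gives $He_1$, and hence
$$\frac1tH^{-1}\nabla\varphi(te_1)=e_1-\frac{t^2}{1+t^2}H^{-1}b,\qquad b=\big(0,\ a\cos\theta,\ -\tfrac{a^2}2\cos2\theta\big)^T.$$
Here $H^{-1}b=O(a)$. Using $H_{32}=-a\cos\theta$ and $H^{-1}=2I-H+O(a^2)$,
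$$[H^{-1}b]_3=-\tfrac{a^2}2\cos2\theta+a^2\cos^2\theta+O(a^3)=\tfrac{a^2}2+O(a^3).$$

Let $W$ be the invertible matrix with columns $\mathbf 1$, $e_1$ and $8a^{-2}(1,1,2)^T$. Set $f(x)=\varphi(W^{-1}x)$ and $A=(WW^T)^{-1}$. The Hessian bounds hold for small $a$. The Newton step $N(x)=\nabla^2f(x)^{-1}\nabla f(x)$ is $W$ times that of $\varphi$. Therefore, coordinatewise,
$$\frac{N(t\mathbf 1)}t=\mathbf 1-\frac{4t^2}{1+t^2}(1,1,2)^T+O(a)\le-2\cdot\mathbf 1\tag{3}$$
for small $a$ and large $t$. Fix such an $a$. The product $\|\nabla^3f(x)\|\,\|N(x)\|$ is bounded, so $N$ is globally Lipschitz.

*The trajectory.* From here, constants may depend on $f,\gamma,T,\Delta$, but not on $t$ or $k$. Put $n_k=N(x_k)/\gamma$, so that $\nabla f(x_k)=(I-B_k)n_k$. Then $z_0-n_0=-B_0n_0$ and
$$z_k-n_k=B_k\big[(z_{k-1}-n_{k-1})+(n_{k-1}-n_k)-q_{k-1}\big].$$
The last two terms in the bracket are bounded, and $\|B_k\|\le r$ for some $r<1$. Hence $\|z_k-n_k\|\le K(r^kt+1)$ for a constant $K$.

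Choose $k_1$ with $Kr^{k_1}\le1/\gamma$. Then $x_{k_1}=t\mathbf 1+v$ with $\|v\|=O(1)$. If $k\ge k_1$ and $x_k=t'\mathbf 1+v$ with $t'\ge t$, then (3) bounds every coordinate of $z_k$ above by $-t/\gamma+O(1)$. For large $t$ this forces $q_k=-T\Delta\mathbf 1$. By induction, $x_{k+1}=x_k+\gamma T\Delta\mathbf 1$ for all $k\ge k_1$. ∎

### 5.3. Theorem 2(a)

Take $x^\star=0$ and $f(0)=0$. The hypothesis reads $T\ge8L\epsilon$. We drop the index $k$ and mark time $k+1$ by $+$.

Split $m=\bar m+s$, where $\bar m$ is the projection of $m$ onto $[-\frac12,\frac12]^d$. Set $g=\nabla f(x)$, $y=x-\bar m$, $v=y-y^+$ and $t=\|v\|/T$. Then
$$v=q+\bar m^+-\bar m,\qquad g=v+s^+-s.$$
If $s_i^+\ne0$, then $q_i=T\operatorname{sign}s_i^+$ and $\bar m_i^+=\frac12\operatorname{sign}s_i^+$, so $t\ge1$. Also $\langle\bar m^+-\bar m,s^+-s\rangle\ge0$, because both parts are coordinatewise nondecreasing in $m$. Consequently
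$$T\|s^+\|_1-T\|s\|_1\le\langle q,s^+-s\rangle\le\langle v,g-v\rangle.$$
Since $\|g-\nabla f(y)\|\le L\epsilon$ and $L\le1$, the energy $E=f(y)+T\|s\|_1$ satisfies
$$E^+-E\le L\epsilon\|v\|-\tfrac12\|v\|^2.\tag{4}$$

Next, let $U=\frac12\|y\|^2-\langle y,s\rangle$. Expanding gives
$$U^+-U=-\langle g,y^+\rangle-\tfrac12\|v\|^2+\langle v,s\rangle.$$
Smoothness and $f(x)\le\langle g,x\rangle$ give $f(y^+)\le\langle g,y^+\rangle+\frac L2(\|v\|+\epsilon)^2$. Moreover $\langle v,s\rangle\le tE$. Finally, $f(y^+)\ge(1-t)E^+$, since either $s^+=0$ or $t\ge1$. Thus
$$U^+-U\le-E^++t(E+E^+)+L\epsilon\|v\|+\tfrac L2\epsilon^2.\tag{5}$$

Let $V=U+E+8E^2/T^2$. By (4) and $T\ge8L\epsilon$, the last term increases by at most $(E+E^+)(t-4t^2)$. Applying (4) to one half of $E^+-E$ and adding (5),
$$\begin{aligned}V^+-V&\le(E+E^+)\big(-\tfrac12+2t-4t^2\big)+\tfrac32L\epsilon\|v\|-\tfrac14\|v\|^2+\tfrac L2\epsilon^2\\&\le-\tfrac14E^++\tfrac{11}4L\epsilon^2.\end{aligned}$$
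The inequality $|\langle y,s\rangle|\le\|y\|^2/32+8E^2/T^2$ yields
$$\tfrac{15}{32}\|y\|^2\le V\le\tfrac{17}{32}\|y\|^2+E+16E^2/T^2.$$
If $E^+>12L\epsilon^2$, then $V$ decreases by at least $L\epsilon^2/4$. Otherwise $\|y^+\|^2\le24\kappa\epsilon^2$, and so $V^+\le61\kappa\epsilon^2$. Hence $V\le61\kappa\epsilon^2$ from some time on, and then $\|x\|\le\|y\|+\epsilon\le13\sqrt\kappa\,\epsilon$. ∎

### 5.4. Storing an automaton in the rounding pattern

From now on, $\kappa\ge6$ and $\eta=1-\beta$. Let $P=2$ if $T$ is an integer, and $P=4$ otherwise. Split $x=(u,w)\in\mathbb R^n\times\mathbb R^D$, where $D=d-n$.

**Lemma 1.** *There is $c_0\le1/30$ with the following property. Let $d\ge1/c_0$, $n\le d/2$ and $0\le\eta\le c_0L$. Suppose that we are given*

- *a point $u_0\in\mathbb R^n$ and an orthogonal projection $\Pi$ on $\mathbb R^n$;*
- *a set $S$ of at most $d$ states, a state $s_0\in S$, and a map $\pi:S\times(u_0+\frac12\mathbb Z^n)\to S$;*
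- *for each $s\in S$, a smooth $h_s:\mathbb R^n\to\mathbb R$ with $h_s=h_s\circ\Pi$ and*
$$\|\nabla^jh_s\|\le c_0L\,d^{1-j/2},\qquad j=0,1,2.\tag{6}$$

*Put $A=\frac L2\Pi+2\mu(I-\Pi)$. Then there are $f\in\mathcal F$ with $x^\star=0$, a point $w_0$, and times $k_j=k_0+jP$ with $k_0\le4/L$, called* ticks, *such that the run from $(u_0,w_0)$ satisfies*
$$\nabla_uf(x_k)=Au_k+p_k.$$
*Here $p_k=0$ except at ticks, where $p_{k_j}=\nabla h_{s_j}(u_{k_j})$ and $s_{j+1}=\pi(s_j,u_{k_j})$.*

*Proof.* Add a start-up state $*$. Give each state a codeword $\sigma_s\in\{\pm\frac12\}^D$, so that the points $0$ and $\pm\sigma_s$ are pairwise at least $\sqrt D/2$ apart. Such codewords exist for large $d$: by Hoeffding's inequality, a random pair fails with probability at most $2e^{-D/8}$. By flipping coordinates, we may assume $\sigma_*=\frac12\mathbf 1$.

*Parameters.* Let $G_j=\sum_{i<j}\beta^i$, and let $N$ be the least integer with $G_N\ge3/(2L)$. Since $G_j\ge0.9j$ for $j\le3/L$, we have $N\le3/L$. Put $\lambda=1/G_N\in[L/3,2L/3]$. For a small $\rho>0$, define
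$$\begin{aligned}P=2:&\quad\zeta=\lambda+\beta(1-\rho),&&a=2-\zeta,\\P=4:&\quad\zeta=\lambda+\beta(1-\beta\rho),&&a=1-\beta(\zeta-1).\end{aligned}$$
Then $1<\zeta<2$. Let $\theta_s=1-\lambda-\beta a$ for $s\in S$. At $\rho=0$ this equals $-\eta(\lambda-\eta)$ or $-(1-\beta^2)(\lambda-\eta)$, so it has modulus at most $2c_0L$.

Choose a smooth $b_s:\mathbb R^n\to\mathbb R^D$, bounded together with its first two derivatives, with $b_s(u)=\sigma_{\pi(s,u)}$ on $u_0+\frac12\mathbb Z^n$. A sum of disjoint bumps will do. Every $u_k$ lies in this lattice.

If $P=2$, the start-up state has $h_*=0$, $\theta_*=0$ and $b_*=\lambda\sigma_{s_0}$. If $P=4$, it is a copy of $s_0$, except that $\theta_*$ is evaluated at $\rho=0$.

*The function.* Fix a smooth $\psi$ with $\psi(0)=1$ and $\psi=0$ on $[1/20,\infty)$. Define
$$f(u,w)=\tfrac12u^TAu+\tfrac\lambda2\|w\|^2+\sum_{s\in S\cup\{*\}}\psi\Big(\frac{\|w-\sigma_s\|^2}D\Big)\Big[h_s(u)+\big\langle\theta_s\sigma_s+\rho b_s(u),\,w-\sigma_s\big\rangle\Big].$$
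The cutoffs have disjoint supports, which avoid $0$ and every $-\sigma_s$. In particular, $\nabla f(0)=0$.

Consider $\rho=0$ and $j\le2$. The $j$th derivative of a cutoff is $O(d^{-j/2})$. On its support, the $j$th derivative of the bracket is $O(c_0Ld^{1-j/2})$. The sum thus has Hessian norm $O(c_0L)$, which is at most $L/8$ for small $c_0$. The sum is also constant along $\ker\Pi\times\{0\}$.

It follows that $\nabla^2f$ equals $2\mu I$ on that subspace, and has spectrum in $[5L/24,19L/24]$ on its orthogonal complement. These values lie strictly between $\mu$ and $L$. The Hessian converges uniformly as $\rho\to0$, so $f\in\mathcal F$ for small $\rho>0$.

*The cycle.* Below, $m,z,q$ denote $w$-blocks. Suppose that $w=\sigma:=\sigma_s$ and $m=a\sigma$ with $s\in S$, and put $\sigma'=\sigma_{\pi(s,u)}$. At this point
$$\nabla_uf=Au+\nabla h_s(u),\qquad\nabla_wf=(1-\beta a)\sigma+\rho\sigma'.$$
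At $w\in\{0,-\sigma'\}$ the gradient is $(Au,\lambda w)$. Substitution in (2) gives the next $P$ steps:

| | $w$ | $m$ | $z$ | $q$ |
|---|---|---|---|---|
| $P=2$ | $\sigma$ | $a\sigma$ | $\sigma+\rho\sigma'$ | $\sigma+\sigma'$ |
| | $-\sigma'$ | $-(1-\rho)\sigma'$ | $-\zeta\sigma'$ | $-2\sigma'$ |
| $P=4$ | $\sigma$ | $a\sigma$ | $\sigma+\rho\sigma'$ | $\sigma$ |
| | $0$ | $\rho\sigma'$ | $\beta\rho\sigma'$ | $\sigma'$ |
| | $-\sigma'$ | $-(1-\beta\rho)\sigma'$ | $-\zeta\sigma'$ | $-\sigma'$ |
| | $0$ | $-(\zeta-1)\sigma'$ | $-\beta(\zeta-1)\sigma'$ | $-\sigma'$ |

Both cycles end with $w=\sigma'$ and $m=a\sigma'$, which is the next tick.

*Start-up.* If $P=2$, take $w_0=\sigma_*$. For $k<N$ we get $z_k=\lambda G_{k+1}(\sigma_*+\rho\sigma_{s_0})$, and $q_k=0$ for $k<N-1$ if $\rho$ is small. At time $N-1$ the input is $\sigma_*+\rho\sigma_{s_0}$, as in the first row. Hence $k_0=N+1$.

If $P=4$, take $w_0=0$. The tie rule gives $q_0=\sigma_*$, and the run follows the last three rows with $\rho=0$ and $\sigma'=\sigma_*$. It reaches $w=\sigma_*$ at $k_0=3$. By the choice of $\theta_*$, the input there is $\sigma_*+\rho\sigma_{s_1}$, and the cycle continues. ∎

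### 5.5. Theorem 2(b) and weak discounts

We program the automaton to push an oscillator in its current direction of motion. Let $0\le\eta\le c_1L$, where $c_1=\min\{c_0,1/320000\}$. Set
$$F=64T,\qquad K=\Big\lceil\frac{2\pi F}{c_0L}\Big\rceil,\qquad\omega=\frac{2\pi}K,\qquad n=\Big\lfloor\frac{c_0^2L^2d}{2F^2}\Big\rfloor,\qquad\Pi=I.$$
A state is a pair $(t,\delta)\in(\frac12\mathbb Z/K\mathbb Z)\times\{\pm1\}$, and
$$h_{(t,\delta)}(u)=\frac{\delta F}\omega\sum_{i=1}^n\sin\big(\omega(u_i-t)\big).$$
Since $c_0L/2\le F\omega\le c_0L$, condition (6) holds. For $\nu\ge C$, the dimension $d\ge\nu^2/4$ is large, there are $4K\le d$ states, and $c\nu^2\le n\le d/2$.

Start in any state, with $u_0$ an integer multiple of $\mathbf 1$. By symmetry, $u_k=\xi_k\mathbf 1$ throughout. In this subsection, $m_k,z_k,q_k,p_k$ denote the common scalar values in the $u$-block.

The transition at position $\xi$ sends $(t,\delta)$ to $(\xi\bmod K,\delta')$. Here $\delta'$ is the sign of the representative of $t-\xi$ in $(-K/2,K/2]$, with $\operatorname{sign}0=1$. Between ticks, $\xi$ moves by at most $4T$. Also $4T<K/2$ and $4T\omega\le1$. Thus $|p_k|\le F$ always, and for either sign $\delta$:
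$$\text{if } k\ge12/L \text{ is a tick and } q_{k-8}=\dots=q_{k-1}=\delta T,\text{ then }\delta p_k\ge F/2.\tag{7}$$

**Lemma 2.** *Let $Y\ge400T/L$ and $\eta LY^2\le T^2/2$. If $\xi_k\ge Y$ and $m_k\ge-\frac12$, then $\xi\le-Y-T$ and $m\le\frac12$ at some later time. The same holds for $(-\xi,-m)$.*

*Proof.* Put $r_j=z_{k+j}-T$, $r_{-1}=m_k\ge-T$, and $a_j=\frac L2\xi_{k+j}+p_{k+j}-T$. If $r_0,\dots,r_{j-1}\ge0$, then the corresponding outputs equal $T$, and
$$\xi_{k+j}=\xi_k-jT,\qquad r_j=\beta r_{j-1}+a_j.$$
While $\xi_{k+j}\ge160T/L$, we have $a_j\ge T$ and so $r_j\ge0$. We may therefore advance $k$ until $Y\le\xi_k<Y+T$.

We show by induction that $r_j\ge0$ whenever $\xi_k-jT\ge-Y-2T$. The preceding observation covers $j\le240/L$. For larger $j$, put $J=j+1$.

Each of the first $\lceil12/L\rceil\le13/L$ forces is at least $-F$. By (7), the later ones are nonnegative, and one in every four is at least $F/2$. Hence
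$$\sum_{i=0}^jp_{k+i}\ge\frac F8\Big(J-\frac{120}L\Big)\ge4TJ.$$
The mean of $\xi_k,\dots,\xi_{k+j}$ is at least $-T$, so $\sum_{i\le j}a_i\ge\frac52TJ$. Also $|a_i|\le LY$ and $1-\beta^{j-i}\le\eta j\le3\eta Y/T$. Therefore
$$r_j\ge-T+\sum_{i=0}^j\beta^{j-i}a_i\ge-T+\tfrac52TJ-\frac{3\eta LY^2}TJ\ge0.$$

There is a first time $k'\ge k$ with $z_{k'}<T$, since otherwise $a_j\to-\infty$ would make $r_j$ negative. We have shown that $\xi_{k'}<-Y-2T$. Thus $\xi_{k'+1}<-Y-T$ and $m_{k'+1}\le\frac12$. The argument is symmetric in sign. ∎

If $\eta=0$, start with $\xi_0\ge400T/L$ and apply Lemma 2 repeatedly, raising $Y$ by $T$ each time. This proves Theorem 2(b). ∎

If $0<\eta\le c_1L$, take $Y=T/\sqrt{2\eta L}$ and $\xi_0=\lceil Y\rceil$. Then $|\xi_k|\ge Y$ infinitely often, so
$$R_\beta\ge\sqrt n\,Y\ge c\sqrt{Ld/\eta}.\tag{8}$$

### 5.6. Theorem 3

We distinguish three ranges of $\eta$. The constant $C_2$ is fixed in Case 2.

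**Case 1: $\eta\le\min\{c_1L,\,C_2L/\nu\}$.** By (8), or by Theorem 2(b) if $\eta=0$, we have $R_\beta\ge c\sqrt{\nu d}$.

**Case 2: $C_2L/\nu\le\eta\le c_1L$.** Here the automaton holds the iterate far from $x^\star$. Let $n=3$, and let $\Pi$ project onto $\mathbf 1^\perp$. Let $\Sigma$ be the set of the six non-constant vectors in $\{\pm1\}^3$. We use two facts.

- For $v\in\Sigma$, the entries of $\Pi v$ have the signs of $v$ and modulus $\frac23$ or $\frac43$.
- For every $y$, some $v\in\Sigma$ has $\langle v,y\rangle\ge\|y\|/\sqrt3$. Indeed, $\Sigma$ consists of the rows of $\pm(\mathbf 1\mathbf 1^T-2I)$, and this matrix has singular values $1,2,2$.

Fix a smooth, compactly supported $\chi$ with $\chi(t)=t$ on $[-1,1]$. Let $F=c_2L\sqrt d$ and
$$h_v(u)=F\sqrt d\,\chi\big(\langle\Pi v,u\rangle/\sqrt d\big),$$
with $c_2$ small enough for (6). Set
$$u_0=\frac F{200\mu}\mathbf 1,\qquad y_k=u_k-u_0,\qquad\ell=4\lceil1/\eta\rceil,\qquad\tau=16\ell,\qquad r=10\tau T.$$
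The automaton stores $v$ and a tick counter modulo $\tau/P$. At each *decision time* $k=k_0+j\tau$, it selects the $v$ that maximizes $\langle v,y_k\rangle$.

In this case $T/\eta\le\sqrt d/C_2$. For large $C_2$ there are thus at most $d$ states, and
$$2r\le\sqrt d,\qquad Lr\le F/100,\qquad T\le F/100.$$
On the ball $\|u-u_0\|\le r$, we then have $\nabla h_v=F\Pi v$ and $\|Au\|_\infty\le F/50$.

We claim that $\|y_k\|\le8\tau T$ at all decision times. This holds at $k_0$, since $k_0\le\tau$. Suppose that it holds up to a decision time $k$, and let $v$ be the vector selected there. Then $\|y_j\|\le r$ for all $j\le k+\tau$. In the $u$-block, (2) unrolls to
$$z_j=\sum_{i\le j}\beta^{j-i}(p_i+Au_i)-\sum_{i<j}\beta^{j-i}q_i.$$
For $k+\ell\le j<k+\tau$, all ticks among the last $\ell$ indices use $v$. We have $\beta^3\ge0.9$, $\beta^\ell<0.02$ and $1-\beta^4\le4\eta$. So each coordinate $l$ satisfies
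$$v_l[z_j]_l\ge\frac{2F}3\,\beta^3\,\frac{1-\beta^\ell}{1-\beta^4}-\frac{4F\beta^\ell}{3\eta}-\frac{3F}{100\eta}\ge\frac F{12\eta}\ge T.$$
Hence $q_j=Tv$ at these times, and
$$y_{k+\tau}=y_k-\tau Tv',\qquad\|v'-v\|\le\sqrt3/8.$$
It follows that $\|v'\|\le2$ and $\langle v',y_k\rangle\ge\|y_k\|/3$. If $\|y_k\|\ge6\tau T$, then $\|y_{k+\tau}\|\le\|y_k\|$. Otherwise $\|y_{k+\tau}\|\le8\tau T$. This proves the claim.

Thus $\|x_k\|\ge\|u_0\|-r\ge F/(200\mu)$ for all $k$, and $R_\beta\ge c\kappa\sqrt d$.

**Case 3: $\eta\ge c_1L$.** Here the method stalls on a quadratic. Let $b=c_1L/4$.

For integer $T$, take $f=\frac\mu2\|x\|^2$ and $x_0=(b/\mu)\mathbf 1$. All inputs lie in $[0,b/\eta]\subseteq[0,\frac14]$, so the iterate never moves.

For non-integer $T$, pair the coordinates, and give any leftover coordinate the function $\frac\mu2t^2$. On each pair $(t,t')$, use $\frac\mu4(t+t')^2+\frac L4(t-t')^2$ and start at $\frac b\mu(1,1)+\frac14(1,-1)$. As long as the outputs are $q_k=\frac{(-1)^k}2(1,-1)$, the inputs are
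$$z_k=\alpha_k(1,1)+(-1)^k\zeta_k(1,-1),$$
where $\alpha_0=b$, $\zeta_0=L/4$, and
$$\alpha_{k+1}=b+\beta\alpha_k,\qquad\zeta_{k+1}=L/4+\beta(\tfrac12-\zeta_k).$$
This output pattern persists if $0<\alpha_k<\zeta_k\le\frac12$ for all $k$. The interval $[L/4,\frac12]$ is invariant for $\zeta_k$, and $\alpha_0,\alpha_1\le2b<L/4$. Moreover,
$$\zeta_{k+2}-\alpha_{k+2}=\beta^2(\zeta_k-\alpha_k)+\eta(L/4+\beta/2)-(1+\beta)b\ge\beta^2(\zeta_k-\alpha_k)+\eta b,$$
because $\eta(L/4+\beta/2)\ge c_1L/2=2b$. So the pattern persists, and $t+t'$ never changes.

For either parity, $R_\beta\ge\sqrt{d-1}\,b/\mu\ge c\kappa\sqrt d$.

The three cases cover every $\beta\in[0,1]$. ∎

## 6. CONCLUSIONS

For full gradients, the residual bound of Hessian-aided compensation survives a bounded lattice on quadratics, but the scheme can diverge on nearly quadratic functions. For $\gamma\le1/L$ and $\kappa\ge6$, classical compensation keeps all trajectories bounded when $T$ exceeds a large multiple of $\gamma L\sqrt d$, and fails to do so below a small multiple. At $\gamma=1/L$ and far below this threshold, no scalar discount beats $\epsilon/\mu$ by more than a constant factor.

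These are worst-case statements about recursion (2). The functions in Theorems 2(b) and 3 are tailored to the algorithm's parameters, and we have not optimized the constants. The lower bounds do not cover nonlinear safeguards, such as rescaling the gradient so that overload never occurs. We have not determined the best residual for loads between order $1$ and order $\kappa^2$, nor whether classical compensation with $\gamma\le1/L$ can diverge on a quadratic.

## 7. REFERENCES

[1] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, "1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs," in *Interspeech*, 2014.

[2] N. Strom, "Scalable distributed DNN training using commodity GPU cloud computing," in *Interspeech*, 2015.

[3] S. Khirirat, S. Magnússon, and M. Johansson, "Convergence bounds for compressed gradient methods with memory based error compensation," in *ICASSP*, 2019.

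[4] S. Khirirat, S. Magnússon, and M. Johansson, "Compressed gradient methods with Hessian-aided error compensation," arXiv:1909.10327.

[5] A. Sahu, A. Dutta, A. M. Abdelmoniem, T. Banerjee, M. Canini, and P. Kalnis, "Rethinking gradient sparsification as total error minimization," in *NeurIPS*, 2021.

[6] M. Danilova and E. Gorbunov, "Distributed methods with absolute compression and error compensation," arXiv:2203.02383.

[7] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," in *NeurIPS*, 2018.

[8] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," arXiv:1901.09847.

[9] D. Berg Thomsen, A. Taylor, and A. Dieuleveut, "Tight analyses of first-order methods with error feedback," arXiv:2506.05271.

[10] C.-Y. Lin, V. Kostina, and B. Hassibi, "Differentially quantized gradient methods," arXiv:2002.02508.

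[11] X. Zhang, Z. Bu, Z. S. Wu, and M. Hong, "Differentially private SGD without clipping bias: An error-feedback approach," arXiv:2311.14632.

[12] J. Wu, W. Huang, J. Huang, and T. Zhang, "Error compensated quantized SGD and its applications to large-scale distributed optimization," arXiv:1806.08054.

[13] Ö. Yılmaz, "Stability analysis for several second-order sigma-delta methods of coarse quantization of bandlimited functions," *Constructive Approximation*, vol. 18, 2002.

[14] C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, and A. Doucet, "Hamiltonian descent methods," arXiv:1809.05042.

[15] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan, "On biased compression for distributed learning," arXiv:2002.12410.
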